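\documentclass{article}

\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\MA}{\textit{MA}}
\newcommand{\LA}{\textit{LA}}
\newcommand{\Nz}{\mathbb{N}_{\geq 0}}

\title{Exact approximation thresholds for\\ inexact and robust flow decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how well the minimum weighted inexact flow decomposition problem (MWIFDP) can be approximated. The task is to choose weighted source-sink paths in an acyclic network so that the load of each edge lies in a given interval, at a cost of $a_y$ per path and $a_w$ per unit of weight. Stinzend\"orfer, Schiewe, and Oliveira showed that this is solvable in polynomial time for $a_y=0$ and NP-hard otherwise. We prove that, unless $\mathrm{P}=\mathrm{NP}$, the best ratio achievable in polynomial time is exactly $1+a_y/a_w$. If all upper bounds are at most a constant $U$, it is exactly $U(a_y+a_w)/(a_y+Ua_w)$, which equals $U$ when only the paths are counted. The same thresholds hold for the strictly robust problem and for the adjustable problem in which only the number of paths is fixed in advance. If the paths themselves are fixed in advance for $N$ scenarios, the threshold is exactly $1+Na_y/a_w$. Finally, we show that the MWIFDP without upper bounds has a ratio below $2$ for all $a_y,a_w>0$, although it remains APX-hard.
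\end{abstract}

\section{Introduction}\label{sec:intro}

A network flow records how much passes through each edge of a graph. In many applications, however, the objects of interest are the routes that make up the flow, such as the transcripts behind a splice graph \cite{williams2019,dias2022} or the tours of the vehicles that serve a transport network \cite{sso}. Recovering as few routes as possible is the \emph{minimum flow decomposition problem} (MFDP). Since edge values are rarely known exactly, it is natural to replace them by intervals, which gives the \emph{minimum inexact flow decomposition problem} (MIFDP) \cite{williams2019}.

Stinzend\"orfer, Schiewe, and Oliveira \cite{sso} introduced a weighted version, the MWIFDP, in which each path costs $a_y$ and each unit of weight costs $a_w$. In transportation, these are the price of a vehicle and the price of its capacity. Their main theoretical result is a complexity classification: the MWIFDP is solvable in polynomial time for $a_y=0$ and NP-hard for $a_y>0$, and without upper bounds it is NP-hard if both coefficients are positive and polynomially solvable otherwise. They transfer this classification to strict robustness. They also propose a more adjustable model \MA{}, which fixes only the number of paths before the scenario is known, and a less adjustable model \LA{}, which fixes the paths as well.

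This classification does not say how close to the optimum an efficient algorithm can get in the hard cases. For networks with lower and upper bounds, we answer this question exactly, for every choice of the coefficients. Our contributions, collected in Table~\ref{tab:results}, are the following:
\begin{itemize}
\item we determine the approximation threshold of the MWIFDP, both in general and for every fixed limit $U$ on the upper bounds (Theorem~\ref{thm:main}); it is attained by decomposing an arbitrary minimum flow, which disregards the number of paths altogether,
\item we show that much better ratios are possible for large $a_y/a_w$ if the flow is exact (Lemma~\ref{lem:exact}) or if there are no upper bounds (Theorem~\ref{thm:noub}),
\item and we determine the thresholds of the strictly robust problem, of \MA{}, and of \LA{} (Corollary~\ref{cor:strict} and Theorem~\ref{thm:adj}). For the objective $a_y=a_w=1$ used in \cite{sso} and $N$ scenarios, they are $2$ for \MA{} and $N+1$ for \LA{}.
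\end{itemize}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{lccc}
\toprule
 & \shortstack{threshold,\\ upper bounds $\le U$} & \shortstack{threshold,\\ arbitrary bounds} & \shortstack{ratio achieved\\ without upper bounds}\\
\midrule
MWIFDP, strictly robust, \MA{} & $\dfrac{U(a_y+a_w)}{a_y+Ua_w}$ & $1+\rho$ & $1+\dfrac{\rho}{\lfloor\rho\rfloor+1}$\\
\LA{} with $N$ scenarios & $\dfrac{U(Na_y+a_w)}{a_y+Ua_w}$ & $1+N\rho$ & $1+\sqrt N$\\
\bottomrule
\end{tabular}
\caption{Summary of the results, where $\rho=a_y/a_w$. The last column assumes $a_y,a_w>0$, and we do not claim that its entries are best possible.}
\label{tab:results}
\end{table}

Section~\ref{sec:lit} reviews earlier work, and Section~\ref{sec:def} fixes the terminology. Section~\ref{sec:model} treats the deterministic problem, first with and then without upper bounds. Section~\ref{sec:robust} turns to the robust models, and Section~\ref{sec:concl} closes with open questions.

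\section{Literature review}\label{sec:lit}

The MFDP is strongly NP-hard \cite{vatinlen2008} and APX-hard \cite{hartman2012}, but fixed-parameter tractable in the number of paths \cite{kloster2018}. Hartman et al.\ \cite{hartman2012} also give algorithms that decompose most of a flow into few paths. Ratios logarithmic in the flow values are known for width-stable graphs and for the variant with negative weights \cite{caceres2022}. Grigorjew et al.\ \cite{grigorjew2024} extend the former to all acyclic graphs, with an additional factor that depends on width parameters. All of these results concern a flow that is given exactly.

\subsection{Inexact and robust flow decomposition}

Williams, Reynolds, and Mumey \cite{williams2019} proposed the interval model for transcript assembly, and Dias et al.\ \cite{dias2022} solve it by integer programming. The weighted objective and the robust models are due to \cite{sso}, which is the work closest to ours. There, hardness in the presence of upper bounds is inherited from exact flows. To our knowledge, no matching upper and lower bounds on the approximability of these problems have been published. Lemma~\ref{lem:exact} shows that exact flows cannot give them in general.

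The algorithms that attain our thresholds are essentially contained in \cite{sso}. One is the minimum flow computation used there for $a_y=0$. The other pools the paths of all scenarios, as their \emph{naive approach} does. Our main contribution is the proof that no polynomial-time algorithm has a better guarantee, unless $\mathrm{P}=\mathrm{NP}$.

\subsection{Related techniques}

Our reduction starts from the recursive construction of Kasperski and Zieli\'nski \cite{kz2009} for the min-max shortest path problem. Its base case is the problem of finding a path that avoids forbidden pairs \cite{gabow1976}. Lemma~\ref{lem:groups} restates that construction in the form we need. The new step is to enforce its constraints by the interval bounds of a single flow, at a cost that is negligible in both parts of the objective. To keep this cost small, the same light paths visit many gadgets in turn, an effect that also appears in the examples of \cite{caceres2022}.

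For our complementary results, we round weights to multiples of a common unit, following the uniform $k$-splittable flows of Baier, K\"ohler, and Skutella \cite{baier2005} and the approach of \cite{hartman2012}. The reduction in Lemma~\ref{lem:apx} adapts a scheduling gadget of Lenstra, Shmoys, and Tardos \cite{lst1990}.

\section{Inexact flow decomposition}\label{sec:def}

Throughout, $G(V,E)$ is a directed acyclic graph (DAG) with a source $s$ that no edge enters and a sink $t\neq s$ that no edge leaves. We allow parallel edges. They can be removed by subdivision without affecting any result. A \emph{flow} is a vector $f\in\Nz^{E}$ that is conserved at all nodes other than $s$ and $t$. Its \emph{value} $|f|$ is the amount leaving $s$.

\begin{definition}[Inexact flow network]
An \emph{inexact flow network} $G(V,E,f^l,f^u)$ assigns integer bounds $0\le f^l_e\le f^u_e$ to each edge $e$, where $f^u_e=\infty$ is allowed. A flow $f$ is \emph{feasible} if $f^l\le f\le f^u$. The network is \emph{$U$-bounded} if $f^u_e\le U$ for all $e\in E$.
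\end{definition}

We regard the coefficients $a_y,a_w\ge0$ as fixed rational numbers, not both zero. We write $\rho=a_y/a_w$, with $\rho=\infty$ if $a_w=0$.

\begin{problem}[MWIFDP \cite{sso}]
Given an inexact flow network, choose $s$-$t$-paths $P_1,\dots,P_k$ and positive integer weights $w_1,\dots,w_k$ such that the \emph{load} $\sum_{i:e\in P_i}w_i$ of every edge $e$ lies in $[f^l_e,f^u_e]$. Minimize the cost
\[
a_yk+a_wW,\qquad\text{where } W=\sum_{i=1}^k w_i .
\]
\end{problem}

The MIFDP is the case $a_w=0$, and the MFDP additionally has $f^l=f^u$. The loads of any solution form a feasible flow of value $W$.

\begin{remark}\label{rem:flows}
We use two textbook facts \cite{ahuja1993}. First, one can test in polynomial time whether a feasible flow exists and, if so, compute one of minimum value. This value does not decrease if fractional flows are admitted. Second, every flow $f$ in a DAG can be written in polynomial time as a sum of at most $\min\{|E|,|f|\}$ $s$-$t$-paths with positive integer weights. We refer to this as \emph{decomposing} $f$. From now on, all instances are assumed to be feasible.
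\end{remark}

\begin{definition}[Approximation threshold]
A minimization problem has \emph{approximation threshold} $\alpha$ if it has a polynomial-time $\alpha$-approximation algorithm, and a polynomial-time $\beta$-approximation algorithm for any constant $1\le\beta<\alpha$ would imply $\mathrm{P}=\mathrm{NP}$. For $\alpha=\infty$, only the second condition is required.
\end{definition}

The following example shows where our threshold comes from.

\begin{example}\label{ex:gap}
Take nodes $s,p,t$ and an edge $(s,p)$ with bounds $[U,U]$. Join $p$ to $t$ by one wide edge with bounds $[0,U]$ and by $U$ narrow edges with bounds $[0,1]$. Every feasible flow has value $U$. Using only the wide edge costs $a_y+Ua_w$, whereas using only the narrow edges costs $U(a_y+a_w)$.
\end{example}

\section{Minimum weighted inexact flow decomposition problem}\label{sec:model}

In this section, we first prove that the ratio of the two costs in Example~\ref{ex:gap} is the approximation threshold of the MWIFDP. We then examine what changes when the upper bounds are removed.

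\subsection{General formulation}\label{subsec:general}

\begin{theorem}\label{thm:main}
For every integer $U\ge1$, the MWIFDP on $U$-bounded networks has approximation threshold
\[
\alpha(U)=\frac{U(a_y+a_w)}{a_y+Ua_w}.
\]
On arbitrary inexact flow networks, it has approximation threshold $1+\rho$.
\end{theorem}

We begin with the algorithm.

\begin{lemma}\label{lem:alg}
Decomposing a feasible flow of minimum value gives an $\alpha(U)$-approximation on $U$-bounded networks. For $a_w>0$, it gives a $(1+\rho)$-approximation on all networks.
\end{lemma}
\begin{proof}
Let $F$ be the minimum value. The decomposition has at most $F$ paths and total weight $F$, so it costs at most $(a_y+a_w)F$. Every solution has $W\ge F$ and hence costs at least $a_wF$. In a $U$-bounded network, no path has weight more than $U$. Thus $k\ge F/U$, and every solution costs at least $(a_y/U+a_w)F$.
\end{proof}

For the lower bound, we replace the wide edge of Example~\ref{ex:gap} by a subnetwork derived from a Boolean formula. If the formula is satisfiable, a path of weight $U$ can cross this subnetwork. Otherwise, no path can cross it without using a narrow edge. The subnetwork is built on the following graph.

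\begin{lemma}[cf.\ Kasperski and Zieli\'nski \cite{kz2009}]\label{lem:groups}
Let $r$ be a fixed power of two. Given a 3-CNF formula $\varphi$, one can construct in polynomial time a DAG $H$ with source $p$ and sink $q$, together with a non-empty family $\mathcal C$ of pairwise disjoint sets of $r$ edges each, called \emph{groups}, with the following properties.
\begin{enumerate}
\item[(a)] No two edges of $\bigcup\mathcal C$ share a node, none of them is incident with $p$ or $q$, and each of them is the only edge leaving its tail.
\item[(b)] If $\varphi$ is satisfiable, some $p$-$q$-path contains at most one edge of every group.
\item[(c)] If $\varphi$ is unsatisfiable, every $p$-$q$-path contains all edges of some group.
\end{enumerate}
\end{lemma}
\begin{proof}
By adding two clauses on fresh variables, we may assume that some variable occurs with both signs. Let $\varphi$ have $n$ clauses. The graph $D$ has nodes $v_0,\dots,v_n$ and, for each literal of the $i$-th clause, an edge from $v_{i-1}$ to $v_i$. Two edges of $D$ \emph{conflict} if their literals are complementary. Then $\varphi$ is satisfiable if and only if some $v_0$-$v_n$-path contains no two conflicting edges.

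We first construct graphs $H_1,H_2,H_4,\dots,H_r$ that satisfy (b) and (c), where the groups of $H_d$ have $d$ edges and may overlap. The graph $H_1$ is a single edge, which forms its only group. To obtain $H_{2d}$, replace each edge $b$ of $D$ by a copy $H_d^b$ of $H_d$, identifying the source and the sink of the copy with the tail and the head of $b$. The groups of $H_{2d}$ are all sets $C\cup C'$, where $C$ is a group of $H_d^b$, $C'$ is a group of $H_d^{b'}$, and $b,b'$ conflict.

Both properties are trivial for $H_1$. Suppose that they hold for $H_d$. If $\varphi$ is satisfiable, follow a conflict-free path of $D$ and use the path from (b) in each copy along the way. The resulting path meets a group $C\cup C'$ in at most one of the two copies, and there in at most one edge. If $\varphi$ is unsatisfiable, every source-sink path of $H_{2d}$ crosses two copies $H_d^b$ and $H_d^{b'}$ for which $b,b'$ conflict. By (c), it contains a whole group of each of them, and hence a whole group of $H_{2d}$.

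One step multiplies the number of edges by $3n$ and turns $g$ groups into at most $(3n)^2g^2$ groups. As $r$ is fixed, $H_r$ and its list of groups have polynomial size.

Finally, replace each edge of $H_r$ that lies in exactly $\mu$ groups by a path with $2\mu+1$ edges. For $i=1,\dots,\mu$, let the $2i$-th edge of this path take the place of the old edge in the $i$-th of these groups. This makes the groups disjoint and establishes (a), while (b) and (c) are preserved.
\end{proof}

Now fix $U\ge1$ and a power of two $r>U$, and take $H$ and $\mathcal C$ from Lemma~\ref{lem:groups}. For an integer $M\ge1$, we define a network $G_M$ with $M$ \emph{blocks}. It has nodes $z_0,z_1,\dots,z_M$, where $z_0=s$ and $z_M=t$. Block $j\in\{1,\dots,M\}$ contains its own copy $H^j$ of $H$, with source $p_j$ and sink $q_j$, and a new node $h_C$ for each group $C$ of $H^j$. Its edges are listed in Table~\ref{tab:block}, where they are divided into \emph{wide} and \emph{narrow} edges.

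\begin{table}[h]
\centering
\begin{tabular}{lllcc}
\toprule
type & name & edge & parallel copies & bounds\\
\midrule
wide & entry & $(s,p_j)$ & $1$ & $[U,U]$\\
wide & inner & each edge of $H^j$ & $1$ & $[0,U]$\\
wide & exit & $(q_j,t)$ & $1$ & $[0,U]$\\
\midrule
narrow & bypass & $(p_j,t)$ & $U$ & $[0,1]$\\
narrow & supply & $(z_{j-1},h_C)$ & $(r-1)U$ & $[1,1]$\\
narrow & access & $(h_C,u)$ for each $(u,v)\in C$ & $U$ & $[0,1]$\\
narrow & return & $(v,z_j)$ for each $(u,v)\in C$ & $U$ & $[0,1]$\\
\bottomrule
\end{tabular}
\caption{The edges of block $j$. Here, $C$ ranges over the groups of $H^j$.}
\label{tab:block}
\end{table}

The network $G_M$ is $U$-bounded. It is also acyclic: between $z_{j-1}$ and $z_j$, place first the nodes $h_C$ of block $j$ and then the nodes of $H^j$ in topological order. The supply edges force $(r-1)U$ units into each group, whose total capacity is $rU$, so only $U$ units of capacity remain for other paths. Each block has
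\[
L=(r-1)U|\mathcal C|
\]
supply edges. Note that $L$ does not depend on $M$.

\begin{lemma}\label{lem:yes}
The network $G_M$ has a feasible flow. If $\varphi$ is satisfiable, there is a solution consisting of $L$ paths of weight $1$ and of $M$ paths of weight $U$, where the latter use only wide edges.
\end{lemma}
\begin{proof}
Select an arbitrary edge $e_C$ in every group $C$ of every block. For each group $C$ of block $j$ and each of the $r-1$ edges $(u,v)\in C\setminus\{e_C\}$, take $U$ paths of the form
\[
z_{j-1}\to h_C\to u\to v\to z_j .
\]
There are enough parallel copies to use each supply edge exactly once and each access or return edge at most once. This gives $L$ paths from $z_{j-1}$ to $z_j$ for every $j$. We concatenate them into $L$ $s$-$t$-paths of weight $1$. These paths put load $U$ on the edges in the sets $C\setminus\{e_C\}$, and they use no other wide edge and no bypass edge. All bounds are now met, except for the lower bounds of the entry edges.

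For any $\varphi$, we can complete the solution by adding, for each $j$, $U$ paths $s\to p_j\to t$ of weight $1$, one along each bypass edge. This proves feasibility.

If $\varphi$ is satisfiable, let $Q_j$ be the path of $H^j$ given by Lemma~\ref{lem:groups}(b). Whenever $Q_j$ meets a group $C$, choose $e_C$ to be their only common edge. Then none of the $L$ paths uses an edge of $Q_j$. Instead of using the bypass edges, we can therefore give weight $U$ to the path formed by $(s,p_j)$, $Q_j$, and $(q_j,t)$, for each $j$.
\end{proof}

\begin{lemma}\label{lem:no}
Let $\varphi$ be unsatisfiable. In every solution for $G_M$, each path that starts with an entry edge contains a narrow edge, and there are exactly $MU$ such paths.
\end{lemma}
\begin{proof}
Suppose that a path $P$ of weight $w$ starts with $(s,p_j)$ and uses only wide edges. The only wide edges leaving nodes of $H^j$ are the inner edges and the exit edge of block $j$. Hence, $P$ crosses $H^j$ from $p_j$ to $q_j$. By Lemma~\ref{lem:groups}(c), it contains all $r$ edges of some group $C$.

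Consider the paths of the solution that visit $h_C$. They enter $h_C$ on supply edges, so their total weight is $(r-1)U$, and $P$ is not among them. Each of them proceeds to the tail $u$ of an edge $(u,v)\in C$. By Lemma~\ref{lem:groups}(a), no exit, bypass, or return edge starts at $u$, and $(u,v)$ is the only edge of $G_M$ leaving $u$. Thus, each of these paths uses at least one edge of $C$. Summing the loads over $C$ and comparing with the upper bounds, we obtain
\begin{equation}\label{eq:count}
rw+(r-1)U\le rU .
\end{equation}
This gives $w\le U/r<1$, a contradiction.

Consequently, every path that starts with an entry edge contains a narrow edge and therefore has weight $1$. Since each of the $M$ entry edges has load $U$, there are exactly $MU$ such paths.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The algorithmic statements are given by Lemma~\ref{lem:alg}. Let $1\le\beta<\alpha(U)$, and fix a rational $\varepsilon>0$ with $\beta(1+\varepsilon)<\alpha(U)$. Given $\varphi$, construct $G_M$ for $M=\lceil L/\varepsilon\rceil$. This takes polynomial time.

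If $\varphi$ is satisfiable, then by Lemma~\ref{lem:yes} the optimal cost is at most
\[
a_y(M+L)+a_w(MU+L)\le(a_y+Ua_w)(M+L)\le(1+\varepsilon)(a_y+Ua_w)M .
\]
If $\varphi$ is unsatisfiable, then by Lemma~\ref{lem:no} every solution has $W\ge k\ge MU$ and costs at least
\[
(a_y+a_w)MU=\alpha(U)\,(a_y+Ua_w)M .
\]
A $\beta$-approximation algorithm thus returns a solution of cost less than $(a_y+a_w)MU$ if and only if $\varphi$ is satisfiable, and so it decides 3-SAT.

Finally, $\alpha(U)\to1+\rho$ as $U\to\infty$. Every $\beta<1+\rho$ is therefore smaller than $\alpha(U)$ for some constant $U$, which proves the statement for arbitrary networks.
\end{proof}

For $a_y=0$ the threshold is $1$, and for $a_y>0$ it exceeds $1$ as soon as $U\ge2$. Theorem~\ref{thm:main} thus contains the classification in \cite[Section~4.1]{sso}. Setting $a_w=0$ gives the following special case.

\begin{corollary}
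For every integer $U\ge1$, the MIFDP on $U$-bounded networks has approximation threshold $U$.
\end{corollary}

\begin{remark}
Theorem~\ref{thm:main} remains true if the path weights may be arbitrary positive reals. The proof of Lemma~\ref{lem:alg} still applies by Remark~\ref{rem:flows}. If $\varphi$ is unsatisfiable, a path starting with an entry edge has weight at most $1$, either because it contains a narrow edge or by \eqref{eq:count}. Hence, $k\ge MU$ and $W\ge MU$ continue to hold.
\end{remark}

The reduction relies on the freedom to choose the flow within the intervals. The next lemma shows that this is unavoidable for $\rho>1$, unless $\mathrm{P}=\mathrm{NP}$.

\begin{lemma}\label{lem:exact}
On networks with $f^l=f^u$, the MWIFDP has a polynomial-time $(1+\sqrt\rho)$-approximation for $a_y,a_w>0$. If these networks are also $U$-bounded, it has a polynomial-time $2\sqrt U$-approximation for all coefficients.
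\end{lemma}
\begin{proof}
Let $f=f^l$, and consider an optimal solution with weights $w_1,\dots,w_k$, so that $W=|f|$. For an integer $\Delta\ge1$, compute a maximum flow $g$ subject to $g\le\lfloor f/\Delta\rfloor$. The optimal paths with weights $\lfloor w_i/\Delta\rfloor$ form such a flow, so $|g|\ge\sum_i\lfloor w_i/\Delta\rfloor$. Decompose $g$ and multiply its weights by $\Delta$, and then decompose $f-\Delta g$. The total weight is $W$, and the number of paths is at most
\[
W-(\Delta-1)|g|\le\sum_{i=1}^k\bigl(\lfloor w_i/\Delta\rfloor+(w_i\bmod\Delta)\bigr)\le \frac W\Delta+(\Delta-1)k .
\]
For $\Delta=\lceil\sqrt\rho\,\rceil$, the cost is at most $\sqrt\rho\,a_yk+(1+\sqrt\rho)a_wW$. In the $U$-bounded case we have $W\le Uk$, so $\Delta=\lceil\sqrt U\rceil$ gives at most $2\sqrt U\,k$ paths.
\end{proof}

\subsection{Formulation without upper bounds}\label{subsec:noub}

We now assume that $f^u_e=\infty$ for all edges. The only hard case is $a_y,a_w>0$ \cite[Section~4.2]{sso}. Since weights can now be rounded up, the achievable ratio stays bounded as $\rho$ grows.

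\begin{theorem}\label{thm:noub}
For $a_y,a_w>0$, the MWIFDP without upper bounds can be approximated in polynomial time within a factor of
\[
1+\frac{\rho}{\lfloor\rho\rfloor+1}<2 .
\]
\end{theorem}
\begin{proof}
Let $\Delta=\lfloor\rho\rfloor+1$. Compute a flow $g$ of minimum value subject to $g\ge\lceil f^l/\Delta\rceil$, decompose it, and multiply all weights by $\Delta$. The result is a solution of cost at most $(a_y+a_w\Delta)|g|$.

Take an optimal solution with $k$ paths and total weight $W$, and replace each weight $w_i$ by $\lceil w_i/\Delta\rceil$. The new loads are integers that are at least $f^l_e/\Delta$, so they satisfy the constraints imposed on $g$. Hence,
\begin{equation}\label{eq:round}
|g|\le\sum_{i=1}^k\Bigl\lceil\frac{w_i}{\Delta}\Bigr\rceil\le\frac{W+(\Delta-1)k}{\Delta}\le\frac{a_yk+a_wW}{a_w\Delta},
\end{equation}
where the last step uses $\Delta-1\le\rho$. Multiplying by $a_y+a_w\Delta$ gives the factor $1+\rho/\Delta$.
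\end{proof}

The ratio cannot be brought arbitrarily close to $1$. To show this, we use the following result of Petrank \cite{petrank1994} on 3-dimensional matching. There are constants $B\ge1$ and $\delta>0$ such that, given disjoint sets $X,Y,Z$ of size $n$ and triples $T\subseteq X\times Y\times Z$ with each element in at most $B$ triples, it is NP-hard to distinguish whether $T$ contains $n$ disjoint triples or at most $(1-\delta)n$ disjoint triples.

\begin{lemma}\label{lem:apx}
For $a_y,a_w>0$, there is a constant $\beta>1$ such that the MWIFDP without upper bounds is NP-hard to approximate within $\beta$, even if all lower bounds lie in $\{0,1,2\}$.
\end{lemma}
\begin{proof}
Let $m=|T|$, and let $d_x$ be the number of triples containing $x\in X$. We may assume that every element lies in some triple. For each $\tau\in T$, create a node $\tau$ and an edge $(s,\tau)$ with lower bound $2$. For each element of $Y\cup Z$, create a \emph{job} node, joined to $t$ by an edge with lower bound $1$. For each $x\in X$, create $d_x-1$ job nodes, each joined to $t$ by an edge with lower bound $2$. Finally, join each triple to all jobs of its three elements by edges with lower bound $0$.

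There are $m+n$ jobs, and each $s$-$t$-path visits one triple and one job. Every solution therefore has $k=m+n+\kappa$ and $W=2m+\omega$ for some $\kappa,\omega\ge0$. If there are $n$ disjoint triples, then $\kappa=\omega=0$ is attainable. Indeed, each of these triples $(x,y,z)$ serves $y$ and $z$ by paths of weight $1$, and the other $d_x-1$ triples containing $x$ serve the jobs of $x$ by paths of weight $2$.

Conversely, consider any solution. Call $x\in X$ \emph{bad} if one of its jobs lies on more than one path or one of its triples receives weight more than $2$, and \emph{good} otherwise. At most $\kappa+\omega$ elements are bad. If $x$ is good, each of its jobs is served by a single path of weight $2$, which is the only path through its triple. Exactly one triple $\tau_x$ of $x$ remains, and no other triple of $x$ serves a job of $Y\cup Z$.

Let $T'=\{\tau_x: x\text{ good}\}$, so that $|T'|\le n$. The bad elements lie in at most $B(\kappa+\omega)$ triples. Hence, $T'$ covers at least $n-B(\kappa+\omega)$ elements of $Y$, and likewise of $Z$. Form $T_Y\subseteq T'$ by keeping one triple for each covered element of $Y$, and define $T_Z$ in the same way. The triples in $T_Y\cap T_Z$ are disjoint, and there are at least $n-2B(\kappa+\omega)$ of them.

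If $T$ contains at most $(1-\delta)n$ disjoint triples, it follows that $\kappa+\omega\ge\delta n/(2B)$. The cost for $\kappa=\omega=0$ is $a_y(m+n)+2a_wm\le2Bn(a_y+a_w)$. The optimal costs in the two cases thus differ by a factor of at least
\[
1+\frac{\delta\min\{a_y,a_w\}}{4B^2(a_y+a_w)}. \qedhere
\]
\end{proof}

\section{Robust minimum flow decomposition}\label{sec:robust}

In the robust models of \cite{sso}, the graph is fixed, and each scenario $\xi$ in an uncertainty set $\mathcal U$ has its own bounds $f^{l,\xi}$ and $f^{u,\xi}$. We call an instance $U$-bounded if all of its scenarios are.

\subsection{Strict robustness}

A strictly robust solution consists of one family of weighted paths that respects the bounds of all scenarios. We consider the three kinds of uncertainty sets treated in \cite{sso}: explicit lists of scenarios, interval-wise sets, in which each bound ranges over an interval, and $\Gamma$-uncertainty sets, in which the total deviation from a nominal scenario is additionally limited.

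\begin{corollary}\label{cor:strict}
For each of these kinds of uncertainty sets, Theorems~\ref{thm:main} and~\ref{thm:noub} and Lemma~\ref{lem:apx} hold for the strictly robust counterpart of the MWIFDP.
\end{corollary}
\begin{proof}
A solution is strictly robust if and only if it respects the bounds $\max_\xi f^{l,\xi}_e$ and $\min_\xi f^{u,\xi}_e$ on every edge $e$. For all three kinds of sets, these bounds can be computed in polynomial time \cite[Section~5.2]{sso}, so the algorithms apply. The hardness results apply because each kind includes the sets with a single scenario.
\end{proof}

\subsection{Adjustable robust flow decomposition}

For the adjustable models, $\mathcal U$ is an explicit list of at most $N$ scenarios, each of which has a feasible flow. The models are stated in \cite[Section~5.3]{sso} for $a_y=a_w=1$. We keep the coefficients general.

\begin{problem}[\MA{} and \LA{} \cite{sso}]
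In \MA{}, choose a number $k$ and, for each scenario $\xi$, $s$-$t$-paths $P_1^\xi,\dots,P_k^\xi$ with weights $w_1^\xi,\dots,w_k^\xi\in\Nz$ whose loads respect the bounds of $\xi$. In \LA{}, the paths must in addition be the same for all scenarios. In both problems, minimize
\[
a_yk+a_w\mathcal W,\qquad\text{where }\mathcal W=\max_{\xi\in\mathcal U}\sum_{i=1}^kw_i^\xi .
\]
\end{problem}

Here, weight zero means that a path stays unused in a scenario, as it does in the pooled solutions of \cite{sso}. The next theorem shows that the number of scenarios has no effect on the threshold of \MA{}, while the threshold of \LA{} grows linearly with it whenever $a_y>0$.

\begin{theorem}\label{thm:adj}
Let $U,N\ge1$ be integers, and consider instances with at most $N$ scenarios.
\begin{enumerate}
\item[(i)] \MA{} has approximation threshold $\alpha(U)$ on $U$-bounded instances and $1+\rho$ on arbitrary instances.
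\item[(ii)] \LA{} has approximation threshold
\[
\alpha(U,N)=\frac{U(Na_y+a_w)}{a_y+Ua_w}
\]
on $U$-bounded instances and $1+N\rho$ on arbitrary instances.
\end{enumerate}
\end{theorem}
\begin{proof}
For each scenario, decompose a feasible flow of minimum value, and let $F$ be the largest of these values. This gives a solution to \MA{} with $k\le F$ and $\mathcal W=F$. Pooling the paths of all scenarios gives a solution to \LA{} with $k\le NF$ and $\mathcal W=F$. On the other hand, every solution to either problem has $\mathcal W\ge F$, and it has $k\ge F/U$ if the instance is $U$-bounded. This proves all of the stated guarantees. The hardness in (i) follows from Theorem~\ref{thm:main} by taking a single scenario.

For the hardness in (ii), let $1\le\beta<\alpha(U,N)$, and fix a rational $\varepsilon>0$ with $\beta(1+\varepsilon)<\alpha(U,N)$. Given $\varphi$, construct $G_M$ for $M=\lceil NL/\varepsilon\rceil$, and replace each narrow edge $e$ by $N$ parallel edges $e^1,\dots,e^N$. In scenario $\xi\in\{1,\dots,N\}$, the edge $e^\xi$ has the bounds of $e$, and all other copies of $e$ have bounds $[0,0]$. The wide edges keep their bounds in every scenario. Once its edges with bounds $[0,0]$ are deleted, each scenario is a copy of $G_M$. In particular, the instance is feasible and $U$-bounded.

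Suppose that $\varphi$ is satisfiable. The $M$ paths of weight $U$ from Lemma~\ref{lem:yes} use only wide edges, so all scenarios can share them. Each scenario needs $L$ further paths of weight $1$. The optimal cost is therefore at most
\[
a_y(M+NL)+a_w(MU+L)\le(1+\varepsilon)(a_y+Ua_w)M .
\]

Now suppose that $\varphi$ is unsatisfiable, and consider any solution to \LA{} with paths $P_1,\dots,P_k$. Let $I_\xi$ be the set of indices $i$ such that $P_i$ starts with an entry edge and $w_i^\xi>0$. The paths with positive weight in scenario $\xi$ form a solution for the corresponding copy of $G_M$. By Lemma~\ref{lem:no}, we have $|I_\xi|=MU$, and each $P_i$ with $i\in I_\xi$ contains an edge $e^\xi$. This edge has upper bound $0$ in all other scenarios, so the sets $I_1,\dots,I_N$ are pairwise disjoint. Hence, $k\ge NMU$ and $\mathcal W\ge MU$, and the cost is at least
\[
(Na_y+a_w)MU=\alpha(U,N)\,(a_y+Ua_w)M .
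\]
A $\beta$-approximation algorithm would thus decide 3-SAT. Since $\alpha(U,N)\to1+N\rho$ as $U\to\infty$, the statement for arbitrary instances follows as well.
\end{proof}

\begin{remark}
The two models differ even if all bounds are $0$ or $1$. For $U=1$ and $a_y=a_w=1$, \MA{} is solvable in polynomial time, whereas \LA{} has approximation threshold $(N+1)/2$. This worst-case separation is in line with the much longer running times reported for \LA{} in \cite{sso}.
\end{remark}

As in the deterministic case, removing the upper bounds leads to ratios that are bounded independently of $\rho$.

\begin{theorem}\label{thm:adjnoub}
Let $a_y,a_w>0$, and suppose that there are no upper bounds. Then \MA{} can be approximated within $1+\rho/(\lfloor\rho\rfloor+1)$ and \LA{} within $1+\sqrt N$ in polynomial time.
\end{theorem}
\begin{proof}
Let $k$ and $\mathcal W$ belong to an optimal solution of the respective problem.

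For \MA{}, run the algorithm of Theorem~\ref{thm:noub} on each scenario with $\Delta=\lfloor\rho\rfloor+1$, and let $g^\xi$ be the resulting flows. The cost is at most $(a_y+a_w\Delta)\max_\xi|g^\xi|$. Each scenario has a solution with at most $k$ paths and weight at most $\mathcal W$. The argument for \eqref{eq:round} therefore gives $|g^\xi|\le(a_yk+a_w\mathcal W)/(a_w\Delta)$ for every $\xi$, which proves the first claim.

For \LA{}, let $\Delta=\lceil\rho\sqrt N\rceil$. Compute a flow $c$ of minimum value such that $c_e\ge1$ on every edge that has a positive lower bound in some scenario. The optimal paths cover all these edges, so $|c|\le k$. For each $\xi$, also compute a flow $g^\xi$ of minimum value subject to $g^\xi\ge\lfloor f^{l,\xi}/\Delta\rfloor$. Dividing the optimal loads of scenario $\xi$ by $\Delta$ gives a fractional flow that meets these integer bounds, so $|g^\xi|\le\mathcal W/\Delta$ by Remark~\ref{rem:flows}.

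Decompose $c$ and all $g^\xi$, and pool their paths. In scenario $\xi$, multiply the weights of the paths of $g^\xi$ by $\Delta$ and those of $c$ by $\Delta-1$, and give weight zero to all other paths. The loads are $\Delta g^\xi+(\Delta-1)c\ge f^{l,\xi}$. The cost is at most
\[
a_y\Bigl(k+\frac{N\mathcal W}{\Delta}\Bigr)+a_w\bigl(\mathcal W+(\Delta-1)k\bigr)\le(1+\sqrt N)(a_yk+a_w\mathcal W),
\]
because $a_yN/\Delta\le\sqrt N\,a_w$ and $a_w(\Delta-1)\le\sqrt N\,a_y$.
\end{proof}

\section{Conclusions}\label{sec:concl}

In this paper, we strengthen the NP-hardness of the MWIFDP to an exact approximation threshold, for every pair of cost coefficients and every fixed limit on the upper bounds. We obtain exact thresholds for the strictly robust model and for both adjustable models as well. In each case, the best possible guarantee is achieved by minimum flow computations alone. For large $a_y/a_w$, this difficulty arises only when the flow can be chosen and must respect bounds on both sides, since exact flows and networks without upper bounds allow much smaller ratios.

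Two questions remain open. First, we have not determined the threshold without upper bounds. For the MWIFDP, it lies between the constant of Lemma~\ref{lem:apx} and the ratio of Theorem~\ref{thm:noub}, and for \LA{} we do not know whether it must grow with $N$. Second, our reduction runs in polynomial time only for fixed $U$. It therefore does not settle the best ratio when $U$ or $a_y/a_w$ grows with the size of the network.

\end{document}
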